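# Audited selection: distribution-free control of false discoveries for response variable selection in multivariate linear regression

Claude

*Autonomous unpublished manuscript*

## Summary

Selectors that exploit the relationships among responses can find effects that marginal $F$ tests miss, but they usually give up the finite-sample error guarantee of those tests. We study when this sacrifice is necessary. For any selector, we use an arbitrarily small fraction of the sample to construct an upper confidence bound for its false discovery proportion. The bound is valid for every sample size, every coefficient matrix and every error distribution, provided that the error vectors are independent and identically distributed and independent of the predictors.

The bound is also asymptotically tight, without sparsity and even when no individual effect is detectable. For this we assume sub-Gaussian errors with bounded variances, subexponentially many responses, effects of order at least $n^{-1/2}$, and a selected set that is not negligible relative to the set of affected responses. Tightness then holds under weak correlation, and under arbitrary correlation when a growing number of nonzero effects are drawn from a distribution without atoms. No valid bound is tight in general if both conditions are dropped.

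Finally, we locate the limit of the efficiency gains available from unaffected responses. In a normal model with $d$ affected responses, whose covariance matrix is well conditioned and whose effects are on the scale of the adjusted standard errors, a variance reduction by a factor $o(d^{1/2})$ can be used in full. If the factor is of larger order than $d^{1/2}$, every procedure that controls the false discovery rate at level $\alpha$ for all coefficients has limiting power at most $2\alpha$.

*Some key words:* Arbitrary dependence; Deconvolution; Envelope model; False discovery rate; Response variable selection; Sample splitting.

## 1. Introduction

### 1·1. Background

We observe $n$ independent copies of $(X,Y)$ from the model

$$Y=\beta_0+\beta\{X-E(X)\}+\varepsilon, \tag{1}$$

where $Y\in\mathbb R^r$, $X\in\mathbb R^p$, and $\varepsilon$ is independent of $X$. The number of predictors $p$ is fixed, while $r$ may far exceed $n$. Response variable selection seeks the nonzero rows of $\beta$.

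The classical solution applies an $F$ test to each response and corrects for multiplicity as in Benjamini & Yekutieli (2001). With normal errors, this controls the false discovery rate for every $\beta$ and every error covariance matrix. Su et al. (2016) argued that it wastes information: a response with zero coefficients can remove noise from the others, and their sparse envelope estimator exploits this. Khare & Su (2024) developed the idea outside the envelope model. The guarantees for these selectors, however, are asymptotic and depend on structural assumptions. In the smallest simulation of Su et al. (2016), the sparse envelope estimator is much more sensitive than the $F$ tests, but its true negative rate is 81%, against 99·8%.

How much of the gain survives if the guarantee of the classical solution must be kept? Existing work answers parts of this question.

Factor adjustment (Fan et al., 2012; Fan & Han, 2017; Wang et al., 2017) and symmetrized data aggregation (Du et al., 2023) turn dependence into power. They reach the nominal error rate asymptotically, under assumptions such as sparsity or known negative controls.

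Closed testing and permutation methods give finite-sample bounds on false discoveries (Goeman & Solari, 2011; Hemerik et al., 2019), and Luo et al. (2024) estimate the false discovery rate of a general selector conservatively. These methods can be far from tight when individual effects are weak.

For a covariance matrix known up to scale, knockoffs (Barber & Candès, 2015) and conditional calibration (Fithian & Lei, 2022) control the false discovery rate exactly, though knockoffs can be powerless under strong correlation (Li & Fithian, 2021). Sengupta & Janson (2026) exploit sparsity by weighting $p$-values, but their recommended procedure has no exact false discovery rate guarantee.

We show that, under broad conditions, the whole gain survives. An arbitrary selector is run on most of the sample, and its output is audited on the remainder. The audit counts the false discoveries without trying to identify them. It is valid in finite samples with no condition on the error distribution (Theorem 1), and it is asymptotically tight under either of two conditions, one of which permits any correlation matrix (Theorems 2 and 3). We know of no earlier procedure with both properties. Theorems 4 and 5 exhibit two obstructions that apply to every valid procedure.

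Several ingredients are borrowed. Screening on one subsample and checking on another follows Wasserman & Roeder (2009). That effects can be counted when they cannot be located is a theme of Meinshausen & Rice (2006), Jin (2008) and Brennan et al. (2020), and our kernel is a polynomial counterpart of Jin's Fourier kernels. Confidence limits from extremes of subsample statistics are due to Hartigan (1969) and Kuchibhotla et al. (2024). We remove principal factors as in Fan et al. (2012), maximize over a confidence set as in Berger & Boos (1994), and choose the number of factors by the pigeonhole argument of the spectral regularity lemma (Szegedy, 2011).

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The $j$th row of a matrix $H$, as a column vector, is $H_j$. The matrix $I_R$ consists of the rows of $I_r$ indexed by $R$.

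### 1·2. Dynamic and static responses

In the terminology of Su et al. (2016), response $j$ is dynamic if $\beta_j\ne0$ and static otherwise. Let $D$ be the set of dynamic responses, $d=|D|$, and $S$ the complement of $D$. When $\Sigma={\rm var}(\varepsilon)$ exists, partition it accordingly.

If $D$ and $\Sigma$ were known, one would replace $Y_D$ by

$$Y_D-\Sigma_{DS}\Sigma_S^{-1}Y_S. \tag{2}$$

This preserves the coefficients and reduces the error covariance from $\Sigma_D$ to $\Sigma_{D\mid S}=\Sigma_D-\Sigma_{DS}\Sigma_S^{-1}\Sigma_{SD}$; see Su et al. (2016, Corollary 1). The reduction can be arbitrarily large. But if a response used as a control is in fact dynamic, the adjustment transfers its effect to other responses and creates false discoveries. A procedure that is valid for all $\beta$ must guard against this.

## 2. Audited selection

### 2·1. Response variable selection with error control

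The false discovery proportion of $R\subseteq\{1,\ldots,r\}$ is

$${\rm fdp}(R)=|R\setminus D|/\max(|R|,1).$$

Its expectation is the false discovery rate, and the power is $E(|R\cap D|)/d$. Inactive responses in the sparse envelope model are static, so an upper bound on ${\rm fdp}(R)$ also bounds the proportion of inactive responses in $R$.

Fix a hold-out fraction $\omega\in(0,1)$ and an error probability $\gamma\in(0,1)$; both may be as small as desired. Let $m=\lfloor\omega n/6\rfloor$. We hold out $6m$ observations and call the rest the training sample.

A selector is any function of the training sample that returns a set $R$, of size $k$, and a $k\times r$ matrix $L$. The vector $LY$ is the noise that the selector proposes to subtract from the selected responses. Put $A=I_R-L$, so that the adjusted responses are $AY$.

The choice $L=0$ is always allowed, and it does not restrict how the selector uses correlation to find $R$. Other choices are an estimate of the adjustment in (2), or the rows in $R$ of the projection onto an estimated immaterial subspace. Validity will not depend on the quality of $L$.

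### 2·2. Formulation

Put $\mu=n^{1/2}\beta$. Pair the held-out observations and take differences within pairs. The resulting $3m$ observations satisfy $\tilde Y=\beta\tilde X+\tilde\varepsilon$, where $\tilde\varepsilon$ has the same distribution as $-\tilde\varepsilon$.

A replicate is $n^{1/2}$ times the least squares estimator of $\beta$, without intercept, from a group of these differences. Given the predictors, replicates from disjoint groups have the form

$$Z_a=\mu+\xi_a, \tag{3}$$

where the $r\times p$ matrices $\xi_a$ are independent and symmetric about zero.

Divide the differences into three parts of size $m$. The first gives a pilot replicate $Z_0$. The second will be divided into many smaller groups. The third gives $\hat V$, the residual sum of squares and products from regressing $A\tilde Y$ on $\tilde X$, divided by $2m$. When $\Sigma$ exists, $\hat V$ estimates $V=A\Sigma A^{\rm T}$.

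### 2·3. Confidence bounds via multi-affine statistics

A function is multi-affine if it is affine in each argument when the others are fixed.

**Lemma 1.** *If $f$ is real-valued and multi-affine, and $\xi_1,\ldots,\xi_\nu$ are independent and symmetric about zero, then*

$${\rm pr}\{f(\mu+\xi_1,\ldots,\mu+\xi_\nu)\geq f(\mu,\ldots,\mu)\}\geq2^{-\nu}.$$

The largest of sufficiently many independent evaluations of $f$ is therefore an upper confidence bound for $f(\mu,\ldots,\mu)$. The number of evaluations needed does not depend on $r$ or on the dependence among responses.

For instance, suppose that the training sample supplies nonzero estimates $b_j$ of $\mu_j$ for $j\in R$. The function

$$f(Z_1,Z_2)=\frac1k\sum_{j\in R}\frac{(Z_{1,j}-b_j)^{\rm T}(Z_{2,j}-b_j)}{\|b_j\|^2} \tag{4}$$

has $f(\mu,\mu)\geq{\rm fdp}(R)$. Its maximum over 11 disjoint pairs of replicates is a 95% upper bound for ${\rm fdp}(R)$. This bound is useful when the $b_j$ have small relative errors.

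For tightness in general we need higher degree. Let

$$s_\ell(y)=\prod_{a=1}^{\ell}(1-y^2/a^2),$$

which tends to $\sin(\pi y)/(\pi y)$ as $\ell\to\infty$. For $\nu=4\ell$ and a bandwidth $h>0$, define

$$\Psi(z_1,\ldots,z_\nu)=\prod_{a=1}^{2\ell}\left(1-\frac{z_{2a-1}^{\rm T}z_{2a}}{\lceil a/2\rceil^2h^2}\right),\qquad z_1,\ldots,z_\nu\in\mathbb R^p.$$

Then $\Psi$ is multi-affine, and $\Psi(z,\ldots,z)=s_\ell(\|z\|/h)^2$ lies above the indicator of $z=0$.

Averaging over responses removes weakly correlated noise, but not common factors. We treat the latter as nuisance parameters. Let $P$ project onto some leading eigenvectors of $\hat V$, and let $Q=I_k-P$. For a hypothesized value $\theta$ of $PA\mu$, put

$$Z_a(\theta)=QAZ_a+\theta,\qquad w_j(\theta)=\{1+\|Z_{0,j}(\theta)\|\}^{-1}.$$

For a batch of $\nu$ replicates, define

$$T(\theta)=\frac1k\sum_{j\in R}\Psi\{w_j(\theta)Z_{1,j}(\theta),\ldots,w_j(\theta)Z_{\nu,j}(\theta)\}+\frac4{kh^2}{\rm tr}\{(LZ_1)^{\rm T}LZ_2\}. \tag{5}$$

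The first term counts adjusted coefficients near zero, with weights that prevent large coefficients from inflating the polynomial. The second charges the selector for any signal in the part that it subtracted.

### 2·4. Algorithm

The audit is run at resolutions $t=1,2,\ldots$. Resolution $t$ has tuning constants $h$, $\ell$, $J$ and $\tau_1>\cdots>\tau_{J+1}>0$. Any values give a valid bound. For §2·5 we use the values constructed in the proof of Theorem 2, which depend only on $t$, $p$, $\omega$ and $\gamma$.

**Algorithm 1.** The audit of $(R,L)$.

If $R$ is empty, output $U=0$. Otherwise, for each $t$:

1. Set $B=\lceil2^\nu\log(2^{t+1}/\gamma)\rceil$ and $N=\nu B$. Form $Z_1,\ldots,Z_N$ from disjoint groups of $\lfloor m/N\rfloor$ differences in the second part, and arrange them in $B$ batches of size $\nu$.
2. Let $P_i$ project onto the eigenvectors of $\hat V$ with eigenvalues above $\tau_ik$. Choose $i\in\{1,\ldots,J\}$ to minimize ${\rm tr}\{(P_{i+1}-P_i)\hat V\}$, and set $P=P_i$.
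3. Set
$$\Theta=\Bigl\{\theta\in\mathbb R^{k\times p}:P\theta=\theta,\ \|\theta-PAZ_0\|_{\rm F}\leq\max_{1\leq a\leq N}\|A(Z_a-Z_0)\|_{\rm F}\Bigr\}.$$
4. Let $U_t$ be the maximum of (5) over $\theta\in\Theta$ and the $B$ batches, truncated to $[0,1]$. If a required least squares estimator is undefined, set $U_t=1$.

Output $U=\min_tU_t$.

For given $n$, only finitely many resolutions have nonempty groups.

**Theorem 1.** *Under model (1), for every $n$, $r$ and $\beta$, every distribution of $\varepsilon$ and every selector,*

$${\rm pr}\{{\rm fdp}(R)\leq U\}\geq1-\gamma.$$

*For $\gamma<\alpha<1$, let $R^*=R$ if $U\leq\alpha-\gamma$, and let $R^*$ be empty otherwise. Then $R^*$ has false discovery rate at most $\alpha$.*

We call $R^*$ the audited selection. Theorem 1 requires neither moments nor symmetry of $\varepsilon$.

### 2·5. Theoretical properties of the audit

From now on, $r$, $\beta$ and the error distribution may vary with $n$, while $\omega$ and $\gamma$ are fixed. The set $D$ is nonrandom and nonempty, and $\Sigma$ is nonrandom and positive definite. The distribution of $X$ is fixed and has positive definite covariance matrix $\Sigma_X$. We call a bound $U$ tight if ${\rm pr}\{U>{\rm fdp}(R)+\epsilon\}\to0$ for every $\epsilon>0$.

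*Assumption 1.* We have $\log r=o(n)$, and $E\{\exp(v^{\rm T}\varepsilon)\}\leq\exp(c_1v^{\rm T}\Sigma v)$ for a constant $c_1$ and all $v\in\mathbb R^r$.

*Assumption 2.* For a constant $K$, with probability tending to one, $k\geq1$ and $\max_jV_{jj}\leq K$. Moreover,

$$\|L\mu\|_{\rm F}^2+\|L\Sigma L^{\rm T}\|_{\rm F}=o_{\rm p}(k).$$

For $L=0$ and nonempty $R$, Assumption 2 holds whenever the error variances are bounded. For other $L$, it lets the unadjusted variances diverge. Neither assumption bounds the eigenvalues of $\Sigma$ or imposes sparsity.

The behaviour of the audit is described by

$$\phi(R;\eta,M)=\frac1{|R|}\max_{\|\Sigma^{-1/2}H\|_{\rm F}\leq M}\bigl|\{j\in R:\|\mu_j+H_j\|\leq\eta\}\bigr|.$$

This is the largest proportion of nearly static responses in $R$ among coefficient matrices within a bounded Mahalanobis distance of the truth.

**Theorem 2.** *Under Assumptions 1 and 2, for all $\epsilon,\eta>0$ there is a constant $M$ such that*

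$$\limsup_{n\to\infty}{\rm pr}\{U>\phi(R;\eta,M)+\epsilon\}\leq\epsilon.$$

*This also holds if $\beta$ is random and independent of the predictors and errors.*

Thus the audit is conservative only when a nearby coefficient matrix makes many of the discoveries nearly false. Either of the following conditions rules this out.

*Condition W.* We have $\|\Sigma_D\|=o(d)$, and for some constant $c>0$, all but $o(d)$ of the dynamic responses have $\|\mu_j\|\geq c$.

*Condition G.* We have $d\to\infty$ and $\|\Sigma_D\|_{\rm F}=O(d)$. For $j\in D$, $\mu_j=a_nv_j$, where $a_n\geq1$ is nonrandom. The $v_j$ are independent draws from a fixed distribution without atoms, and are independent of the predictors and errors.

With bounded variances, the requirement on $\Sigma_D$ in Condition G is automatic, so every correlation matrix is allowed. Both conditions permit the noncentrality parameters of the $F$ tests to be arbitrarily small.

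**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, that $d=O_{\rm p}(k)$, and that Condition W or Condition G holds. Then $U$ is tight. If also ${\rm fdp}(R)\leq\alpha'+o_{\rm p}(1)$ for some $\alpha'<\alpha-\gamma$, then ${\rm pr}(R^*=R)\to1$.*

Under these conditions, a selector that works in its intended model can be made valid in every instance of (1), and in the intended model its output is eventually unchanged. The cost is the fraction $\omega$ of the sample and an arbitrarily small margin in the level. The selector may be a sparse envelope estimator, a factor-adjusted test, or a Bayes rule that knows $\Sigma$ and the distribution of the effects.

The audit can also choose a threshold. Suppose that the training sample gives a ranking of the responses and a positive guess $\hat d$ of $d$. Enumerate the positive rationals as $u_1,u_2,\ldots$. For each $i$, audit the first $\min(r,\lceil u_i\hat d\rceil)$ responses with $L=0$ and error probability $\gamma2^{-i}$. Return the longest of these segments whose bound is at most $\alpha-\gamma$, or the empty set if there is none.

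**Corollary 1.** *This procedure has false discovery rate at most $\alpha$ in every instance of (1). Suppose that Assumption 1 and Condition W or G hold, that the error variances are bounded, and that $\log(\hat d/d)=O_{\rm p}(1)$. For $0\leq\alpha'<\alpha-\gamma$, let $k^*$ be the length of the longest initial segment whose true false discovery proportion is at most $\alpha'$. Then the returned segment has length at least $k^*-o_{\rm p}(d)$.*

When a positive fraction of the responses are dynamic, $\hat d=r$ suffices.

We turn to lower bounds. They apply to procedures that use the whole sample, know $\Sigma$, and need to be valid only for normal errors.

**Theorem 4.** *Let the errors be normal and let $R$ be nonrandom and nonempty. If a statistic $\bar U$ satisfies ${\rm pr}\{{\rm fdp}(R)\leq\bar U\}\geq1-\gamma$ for every $\beta$, then for every $\beta$ and $M$,*

$${\rm pr}\{\bar U\geq\phi(R;0,M)\}\geq\exp\left\{-\frac{\|\Sigma_X\|M^2/2+\log2}{1-\gamma}\right\}. \tag{6}$$

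*In particular, the following statements hold for $R=D$.*

(i) *If the variances are bounded and $\liminf\|\Sigma_D\|/d>0$, there are coefficients supported on $D$, with $\min_{j\in D}\|\mu_j\|$ bounded away from zero, at which no valid bound is tight.*

(ii) *Suppose that $\Sigma=I_r+1_r1_r^{\rm T}$, that $d\to\infty$, and that the nonzero $\mu_j$ are drawn independently from a fixed distribution with an atom. Then no valid bound is tight.*

Inequality (6) matches Theorem 2, apart from the distinction between $\eta=0$ and arbitrarily small $\eta$. Parts (i) and (ii) show that weak correlation cannot be removed from Condition W, nor the absence of atoms from Condition G.

The second obstruction concerns the size of the efficiency gain.

**Theorem 5.** *Let the errors be normal, and suppose that*

$$\max_{j\in D}\|\mu_j\|^2\,\|\Sigma_D^{-1}\|_{\rm F}\to0.$$

*Then any procedure whose false discovery rate is at most $\alpha$ for every $\beta$ has power at most $2\alpha+o(1)$ at these parameters.*

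The condition does not involve $\Sigma_{D\mid S}$. Static responses can therefore reveal discoveries that no valid procedure can report reliably. Theorems 3 and 5 together locate the transition.

**Corollary 2.** *Let the errors be normal, with $\log r=o(n)$ and $d\to\infty$. Suppose that all eigenvalues of $\Sigma_D$ are of exact order $g$, that the diagonal of $\Sigma_{D\mid S}$ is bounded, and that the $\|\mu_j\|$, $j\in D$, lie between two positive constants.*

(i) *If $g=o(d^{1/2})$, the set $D$ with adjustment (2) passes the audit with probability tending to one.*

(ii) *If $g/d^{1/2}\to\infty$, every procedure with false discovery rate at most $\alpha$ for all $\beta$ has power at most $2\alpha+o(1)$.*

In units of the unadjusted standard errors, the transition occurs at effects of size $d^{-1/4}$. The exponent is familiar from honest confidence balls (Li, 1989), and our proof uses the second-moment method of signal detection (Ingster & Suslina, 2003).

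## 3. Examples

### 3·1. Two covariance structures

In both examples the errors are normal, $p=1$, $\Sigma_X=1$, $d\to\infty$ and $\log r=o(n)$. Let $\hat\mu$ be $n^{1/2}$ times the least squares estimator from the training sample.

First, let $\Sigma=1_r1_r^{\rm T}+(\log r)^{-2}I_r$ and $d\leq r/3$. Suppose that the nonzero $\mu_j$ lie in $[x,2x]$ for a small fixed $x>0$. Even without a multiplicity correction, the $F$ tests have power close to $\alpha$.

Apart from a common shift, $\hat\mu$ is uniformly consistent. Selecting the responses whose estimates exceed the median by $x/2$ therefore recovers $D$ with probability tending to one. If the effects are uniform on a fixed subinterval of $[x,2x]$, however short, Theorem 3 with $L=0$ gives ${\rm pr}(R^*=D)\to1$.

If instead all effects equal $x$, every valid procedure has power at most $2\alpha+x/2$. To see this, replace $\mu$ by $\mu-x1_r$, which exchanges the dynamic and static responses. The two false discovery proportions of a nonempty set then sum to one. By Pinsker's inequality, the two distributions are within $x/2$ in total variation, so the probability of a nonempty selection is at most $2\alpha+x/2$.

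Second, let the responses form known, independent triples with covariance matrix $I_3+g1_31_3^{\rm T}$, where $g=r^b$ and $b>0$. One unknown response in each triple has $\mu_j=\log r$, and the other two are static. The noncentrality parameters of the $F$ tests tend to zero.

Select the response with the largest estimate in each triple, and let $L$ average the other two. For every $b$, this recovers $D$ with probability tending to one. On that event,

$$L\mu=0,\qquad V=\tfrac32I_d,\qquad L\Sigma L^{\rm T}=(g+\tfrac12)I_d,\qquad\Sigma_D=(g+1)I_d.$$

If $b<1/2$, Theorem 3 gives ${\rm pr}(R^*=D)\to1$. If $b>1/2$, Theorem 5 limits the power of every valid procedure to $2\alpha+o(1)$, although the selector is just as accurate.

### 3·2. Predictor selection with a fixed design

The results also apply to a single vector $Z\sim N(\mu,\Sigma)$ with known $\Sigma$, through randomized splitting (Rasines & Young, 2023). Take $n=r$. Generate independent random signs $X_i$ and independent vectors $W_i\sim N(0,\Sigma)$, and put

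$$Y_i=X_i(n^{-1/2}Z+W_i-\bar W).$$

These observations follow (1) exactly, with $\beta=n^{-1/2}\mu$. The training sample provides a copy of $Z$ whose covariance is inflated by a factor of at most $(1-\omega)^{-1}$.

In particular, $Z$ may be the least squares estimator in a normal linear model with a fixed design of full column rank and known error variance. Corollary 1 then gives finite-sample false discovery rate control for any ranking of the predictors, such as that of the lasso. Under its conditions, the procedure asymptotically matches the oracle threshold for that ranking at any level below $\alpha-\gamma$. Under Condition G, the least squares estimators may be arbitrarily correlated.

## 4. Discussion

Finding discoveries and certifying them are different tasks. Correlation may be used without restriction in the first. The second pools evidence over the selected responses, and can succeed far below the signal strength needed by a marginal test. Its limits come from competing explanations along common factors, as in Theorem 4, and from an excess of subtracted noise, as in Theorem 5.

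Our results establish what is attainable. We prove no rate of convergence, and the tuning constants in Theorem 2 are too extreme for routine use. The quadratic bound (4) is easy to compute but is not tight in general. A practical audit of higher degree remains to be found. We have also not determined the optimal power when $g$ is of exact order $d^{1/2}$.

## References

Barber, R. F. & Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* **43**, 2055–85.

Benjamini, Y. & Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* **29**, 1165–88.

Berger, R. L. & Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Am. Statist. Assoc.* **89**, 1012–6.

Brennan, J., Vinayak, R. K. & Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. In *Proc. 37th Int. Conf. Mach. Learn.*

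Du, L., Guo, X., Sun, W. & Zou, C. (2023). False discovery rate control under general dependence by symmetrized data aggregation. *J. Am. Statist. Assoc.* **118**, 607–21.

Fan, J. & Han, X. (2017). Estimation of the false discovery proportion with unknown dependence. *J. R. Statist. Soc.* B **79**, 1143–64.

Fan, J., Han, X. & Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. *J. Am. Statist. Assoc.* **107**, 1019–35.

Fithian, W. & Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* **50**, 3091–118.

Goeman, J. J. & Solari, A. (2011). Multiple testing for exploratory research. *Statist. Sci.* **26**, 584–97.

Hartigan, J. A. (1969). Using subsample values as typical values. *J. Am. Statist. Assoc.* **64**, 1303–17.

Hemerik, J., Solari, A. & Goeman, J. J. (2019). Permutation-based simultaneous confidence bounds for the false discovery proportion. *Biometrika* **106**, 635–49.

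Ingster, Y. I. & Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Statist. Soc.* B **70**, 461–93.

Khare, K. & Su, Z. (2024). Response variable selection in multivariate linear regression. *Statist. Sinica* **34**, 1325–45.

Kuchibhotla, A. K., Balakrishnan, S. & Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Statist. Soc.* B **86**, 586–622.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17**, 1001–8.

Li, X. & Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.

Luo, Y., Fithian, W. & Lei, L. (2024). Estimating the FDR of variable selection. arXiv:2408.07231.

Meinshausen, N. & Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Ann. Statist.* **34**, 373–93.

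Rasines, D. G. & Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* **110**, 597–614.

Sengupta, S. & Janson, L. (2026). Co-sufficient weighting: leveraging sparsity for more powerful variable selection in the linear model. arXiv:2610.42122.

Su, Z., Zhu, G., Chen, X. & Yang, Y. (2016). Sparse envelope model: efficient estimation and response variable selection in multivariate linear regression. *Biometrika* **103**, 579–93.

Szegedy, B. (2011). Limits of kernel operators and the spectral regularity lemma. *Eur. J. Combin.* **32**, 1156–67.

Wang, J., Zhao, Q., Hastie, T. & Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.* **45**, 1863–94.

Wasserman, L. & Roeder, K. (2009). High-dimensional variable selection. *Ann. Statist.* **37**, 2178–201.

## Supplementary material

### A. Proofs

*Proof of Lemma 1.* By multi-affinity, the average of $f(\mu\pm\xi_1,\ldots,\mu\pm\xi_\nu)$ over the $2^\nu$ choices of signs is $f(\mu,\ldots,\mu)$. At least one choice attains or exceeds the average. All choices have the same distribution, so each does so with probability at least $2^{-\nu}$. □

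*Proof of Theorem 1.* Fix $t$. Condition on all predictors, the training sample, and the first and third parts of the held-out sample. This fixes $R$, $L$, $P$ and $Z_0$, while $\xi_1,\ldots,\xi_N$ remain independent and symmetric. We may assume that $R$ is nonempty and that all replicates are defined. Let $\theta^*=PA\mu$.

For each $a\geq1$, at least one of $\|A\xi_0\pm A\xi_a\|_{\rm F}$ is no smaller than $\|A\xi_0\|_{\rm F}$. Since $\|\theta^*-PAZ_0\|_{\rm F}\leq\|A\xi_0\|_{\rm F}$, we have ${\rm pr}(\theta^*\notin\Theta)\leq2^{-N}$.

The statistic $T(\theta^*)$ is multi-affine in the replicates of its batch. When they all equal $\mu$, its value is

$$\frac1k\sum_{j\in R}\left[s_\ell\{w_j(\theta^*)\|(A\mu)_j\|/h\}^2+4\|(L\mu)_j\|^2/h^2\right]. \tag{A1}$$

For $0\leq y\leq1$,

$$s_\ell(y)^2\geq1-2y^2\sum_{a\geq1}a^{-2}\geq1-4y^2,$$

and $s_\ell(y)^2\geq1-4y^2$ is trivial for $y>1$. If $j$ is static, then $(A\mu)_j=-(L\mu)_j$. As $w_j\leq1$, its summand in (A1) is at least one. The other summands are nonnegative, so (A1) is at least ${\rm fdp}(R)$.

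By Lemma 1 and independence of the batches,

$${\rm pr}\{U_t<{\rm fdp}(R)\}\leq2^{-\nu B}+(1-2^{-\nu})^B\leq2\exp(-2^{-\nu}B)\leq\gamma2^{-t}.$$

Summing over $t$ proves the first assertion. Outside an event of probability at most $\gamma$, we have ${\rm fdp}(R^*)\leq\alpha-\gamma$, which proves the second. □

*Proof of Theorem 2.* Fix an integer

$$t\geq\max(1,c_1,K,\|\Sigma_X^{-1}\|,1/\epsilon,1/\eta).$$

Since $U\leq U_t$ and $\phi$ increases with $\eta$, it suffices to prove the assertion for $U_t$ with $\epsilon=\eta=1/t$. We choose $h$, $\ell$, a radius $\rho$, $J$ and the $\tau_i$, in that order. Each choice depends only on $t$, $p$, $\omega$ and $\gamma$.

*Step 1: spectral bounds.* Let $G_a=\sum\tilde X\tilde X^{\rm T}$, summed over the group that defines $Z_a$. Given the predictors, each column of $\xi_a$ has mean zero and covariance matrix $\kappa\Sigma$ for some $\kappa\leq2n\|G_a^{-1}\|$. It satisfies the exponential bound of Assumption 1 with $\kappa\Sigma$ in place of $\Sigma$. By the law of large numbers, with probability tending to one,

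$$\kappa\leq7t/\omega\quad(a=0),\qquad\kappa\leq7tN/\omega\quad(a=1,\ldots,N). \tag{A2}$$

Write $\hat V=\hat V_1-\hat V_2$, where $\hat V_1=(2m)^{-1}\sum A\tilde\varepsilon\tilde\varepsilon^{\rm T}A^{\rm T}$. Given the training sample and the predictors, $\hat V_2$ is positive semidefinite with expected trace at most $p\,{\rm tr}(V)/m$. When $\max_jV_{jj}\leq t$, each entry of $\hat V_1$ is unbiased for the corresponding entry of $V$ and has variance $O(1/m)$. Hence

$$\|\hat V-V\|_{\rm F}=o_{\rm p}(k). \tag{A3}$$

Bernstein's inequality for the diagonal of $\hat V_1$, together with $\log r=o(n)$, gives $\max_j\hat V_{jj}\leq2t$ with probability tending to one.

For Steps 1–3, condition on $\beta$, the predictors, the training sample and $\hat V$. We work on the event that (A2) holds and

$$\max_jV_{jj}\leq t,\qquad\max_j\hat V_{jj}\leq2t,\qquad\|\hat V-V\|\leq\tau_{J+1}k/2.$$

For any fixed tuning constants, this event has probability tending to one.

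Let $i$ be the index chosen by the algorithm. Put $P'=P_{i+1}$, $Q'=I_k-P'$ and $W=Q'VQ'$. If $\Pi$ is $P$, $P'$ or $P'-P$, the eigenvalues of $\hat V$ on its range exceed $\tau_{J+1}k$. Therefore

$$\Pi V\Pi\preceq\tfrac32\Pi\hat V\Pi\preceq\tfrac32\hat V. \tag{A4}$$

The diagonal entries of $\Pi V\Pi$ are thus at most $3t$. By the triangle inequality for standard deviations, those of $QVQ$ and $W$ are at most $9t$. Since ${\rm tr}(\hat V)\leq2tk$ and the $J$ spectral bands are disjoint,

$${\rm rank}(P)\leq\frac{2t}{\tau_i},\qquad{\rm tr}\{(P'-P)V(P'-P)\}\leq\frac{3tk}J,\qquad\|W\|\leq2\tau_{i+1}k. \tag{A5}$$

*Step 2: the statistic without replicate noise.* Put $e=QA\xi_0$ and $x(\theta)=QA\mu+\theta$, so that $Z_0(\theta)=x(\theta)+e$. Define

$$F(\theta)=\frac1k\sum_{j\in R}s_\ell(y_j)^2,\qquad y_j=\frac{\|x_j(\theta)\|}{h\{1+\|x_j(\theta)+e_j\|\}}.$$

We always have $y_j\leq(1+\|e_j\|)/h$. If $\|x_j(\theta)\|>\eta/2$, then also $y_j\geq\eta/\{3h(1+\|e_j\|)\}$.

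Let $s_\infty(y)=\sin(\pi y)/(\pi y)$. For every $a$ and $y\geq0$,

$$|s_a(y)|\leq\prod_{b\geq1}(1+y^2/b^2)=\frac{\sinh(\pi y)}{\pi y}\leq\exp(\pi y).$$

Summing $s_a-s_{a-1}=-s_{a-1}y^2/a^2$ over $a>\ell$ gives $|s_\ell-s_\infty|\leq y^2\exp(\pi y)/\ell$. Since $y^2\leq\exp(y)$,

$$s_\ell(y)^2\leq\min\{1,(\pi y)^{-2}\}+2\exp(8y)/\ell.$$

It follows that, for all $\theta$,

$$F(\theta)\leq k^{-1}\bigl|\{j\in R:\|x_j(\theta)\|\leq\eta/2\}\bigr|+\Delta_1, \tag{A6}$$

where

$$\Delta_1=\frac1k\sum_{j\in R}\left[\frac{h^2(1+\|e_j\|)^2}{\eta^2}+\frac2\ell\exp\left\{\frac{8(1+\|e_j\|)}h\right\}\right].$$

By Step 1, the entries of $e$ are sub-Gaussian with a parameter that depends only on $t$ and $\omega$. We can therefore choose $h$ small, and then $\ell$ large, so that $E(\Delta_1)\leq\epsilon^2/16$.

This fixes $\nu$, $B$ and $N$. Below, $C$ denotes constants that may depend on these choices, but not on $J$ or the $\tau_i$.

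*Step 3: uniform control of replicate noise.* We have $E\sum_{a=0}^N\|A\xi_a\|_{\rm F}^2\leq Ck$. Choose $\rho\geq1$ so that the event

$$\max_{0\leq a\leq N}\|A\xi_a\|_{\rm F}\leq\rho k^{1/2}/2 \tag{A7}$$

has probability at least $1-\epsilon/4$. On this event, $\Theta$ is contained in

$$\Theta_0=\{\theta:P\theta=\theta,\ \|\theta-PAZ_0\|_{\rm F}\leq\rho k^{1/2}\}.$$

The set $\Theta_0$ does not depend on $\xi_1,\ldots,\xi_N$.

Consider one batch, and write $\zeta_a=QA\xi_a$ and $\zeta_a'=Q'A\xi_a$. Expanding the multi-affine function $\Psi$ shows that the first term of (5) equals

$$F(\theta)+\sum_\chi\frac1k\sum_{j\in R}c_{\chi j}(\theta)\chi_j(\zeta). \tag{A8}$$

Here $\chi$ runs over fewer than $(p+1)^\nu$ monomials. Each specifies a nonempty subset of the batch and one column of each replicate in that subset. The quantity $\chi_j(\zeta)$ is the product of the $j$th entries of those columns.

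The coefficient $c_{\chi j}$ is a fixed polynomial, of degree at most $\nu$, in $w_j$ and the entries of $w_jx_j$. With $z=x_j(\theta)+e_j$,

$$w_j=\frac1{1+\|z\|},\qquad w_jx_j=\frac z{1+\|z\|}-w_je_j.$$

The maps $z\mapsto1/(1+\|z\|)$ and $z\mapsto z/(1+\|z\|)$ are bounded by one and have Lipschitz constant at most one. Thus, with $g_j=C(1+\|e_j\|)^\nu$,

$$|c_{\chi j}(\theta)|\leq g_j,\qquad|c_{\chi j}(\theta)-c_{\chi j}(\theta')|\leq g_j\|\theta_j-\theta_j'\|,\qquad E(g_j^2)\leq C. \tag{A9}$$

We first replace $\zeta$ by $\zeta'$, one factor at a time. The factors are independent of each other and of $g_j$, and have bounded variances. Moreover, $\zeta_a-\zeta_a'=(P'-P)A\xi_a$. By (A5) and the Cauchy–Schwarz inequality,

$$E\Bigl\{\frac1k\sum_jg_j|\chi_j(\zeta)-\chi_j(\zeta')|\Bigr\}\leq\frac Ck\sum_j\bigl[\{(P'-P)V(P'-P)\}_{jj}\bigr]^{1/2}\leq CJ^{-1/2}. \tag{A10}$$

Next, let

$$\Lambda_\chi(\theta)=\frac1k\sum_jc_{\chi j}(\theta)\chi_j(\zeta').$$

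If $\chi$ has degree $q\geq1$, the vector with entries $\chi_j(\zeta')$ has mean zero. Its covariance matrix is a bounded multiple of the $q$th entrywise power of $W$. By the Schur product theorem, that power has spectral norm at most $(9t)^{q-1}\|W\|$. Hence, for any $\theta$ that depends only on the pilot, (A5) and (A9) give

$$E\{\Lambda_\chi(\theta)^2\}\leq Ck^{-2}\|W\|\sum_jE(g_j^2)\leq C\tau_{i+1}. \tag{A11}$$

By (A5), $\Theta_0$ has a net of mesh $k^{1/2}/J$ with at most $(3\rho J)^{2pt/\tau_i}$ points. We take a fixed net translated by $PAZ_0$. Define the thresholds by

$$\tau_1=1,\qquad\tau_{l+1}=J^{-1}(3\rho J)^{-2pt/\tau_l}\quad(l=1,\ldots,J).$$

They are strictly decreasing. By (A11), the maximum of $|\Lambda_\chi|$ over the net has expectation at most $CJ^{-1/2}$.

By (A9) and the Cauchy–Schwarz inequality, moving from any point of $\Theta_0$ to its nearest net point changes $\Lambda_\chi$ by at most

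$$J^{-1}\Bigl\{\frac1k\sum_jg_j^2\chi_j(\zeta')^2\Bigr\}^{1/2},$$

which has expectation at most $C/J$.

Let $\Delta_2$ be the largest absolute value of the sum over $\chi$ in (A8), taken over $\Theta_0$ and all batches. The preceding bounds and (A10) give $E(\Delta_2)\leq CJ^{-1/2}$. Choose $J$ so that this is at most $\epsilon^2/16$. All tuning constants are now fixed.

*Step 4: the adjustment term.* Given $\beta$, the training sample and the predictors, ${\rm tr}\{(LZ_1)^{\rm T}LZ_2\}$ has mean $\|L\mu\|_{\rm F}^2$. On (A2), its variance is at most

$$C\bigl(\|L\mu\|_{\rm F}^2\|L\Sigma L^{\rm T}\|+\|L\Sigma L^{\rm T}\|_{\rm F}^2\bigr).$$

By Assumption 2, the second term of (5) is $o_{\rm p}(1)$ in each of the finitely many batches.

*Step 5: comparison with nearby coefficients.* Suppose that (A7) holds and that $\theta\in\Theta$. Then $\delta=\theta-PA\mu$ has columns in the range of $P$, and $\|\delta\|_{\rm F}\leq2\rho k^{1/2}$. Let $u$ be the solution of $\hat Vu=\delta$ with columns in that range, and put $H=\Sigma A^{\rm T}u$. By (A4),

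$$\|\Sigma^{-1/2}H\|_{\rm F}^2={\rm tr}(u^{\rm T}Vu)\leq\frac32{\rm tr}(u^{\rm T}\hat Vu)\leq\frac{3\|\delta\|_{\rm F}^2}{2\tau_Jk}\leq\frac{6\rho^2}{\tau_J}.$$

Define $M^2=6\rho^2/\tau_J$. Since $x(\theta)=A\mu+\delta$ and $AH=Vu$,

$$x(\theta)-I_R(\mu+H)=-L\mu-LH+(\hat V-V)u.$$

We have $\|LH\|_{\rm F}\leq M\|L\Sigma L^{\rm T}\|^{1/2}$ and $\|u\|_{\rm F}\leq2\rho/(\tau_Jk^{1/2})$. By Assumption 2 and (A3), the right-hand side has Frobenius norm $o_{\rm p}(k^{1/2})$, uniformly in $\theta$. Only $o_{\rm p}(k)$ of its rows can have norm above $\eta/2$. The first term on the right of (A6) is therefore at most $\phi(R;\eta,M)+o_{\rm p}(1)$, uniformly over $\Theta$.

Combining the steps, on (A7) and the event of Step 1,

$$U_t\leq\phi(R;\eta,M)+\Delta_1+\Delta_2+o_{\rm p}(1).$$

By Markov's inequality, each of $\Delta_1$ and $\Delta_2$ exceeds $\epsilon/4$ with conditional probability at most $\epsilon/4$. Event (A7) fails with conditional probability at most $\epsilon/4$. This proves the theorem. □

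*Proof of Theorem 3.* We first show that either condition implies

$$\lim_{\eta\downarrow0}\ \sup_M\ \limsup_{n\to\infty}E\{\phi(D;\eta,M)\}=0. \tag{A12}$$

If $\|\Sigma^{-1/2}H\|_{\rm F}\leq M$, then the submatrix $H_D$ satisfies $\|\Sigma_D^{-1/2}H_D\|_{\rm F}\leq M$.

Under Condition W, $\|H_D\|_{\rm F}^2\leq M^2\|\Sigma_D\|=o(d)$. Only $o(d)$ rows of $H_D$ have norm above $c/2$, so $\phi(D;\eta,M)\to0$ whenever $\eta<c/2$.

Under Condition G, fix $M,\delta>0$. Since $\|\Sigma_D\|_{\rm F}=O(d)$, the number of eigenvalues of $\Sigma_D$ above $\delta^2d/M^2$ is bounded. The component of $H_D$ along their eigenvectors lies in a ball of bounded dimension and radius $O(d^{1/2})$. The remaining component has norm at most $\delta d^{1/2}$. The admissible $H_D$ are therefore covered by a bounded number of balls of radius $2\delta d^{1/2}$, with nonrandom centres.

Let $\psi(\eta)=\sup_x{\rm pr}(\|v_j-x\|\leq\eta)$. For each centre $H'$, independence and Chebyshev's inequality show that the proportion of $j\in D$ with $\|\mu_j+H_j'\|\leq2\eta$ is at most $\psi(2\eta)+o_{\rm p}(1)$. Within the corresponding ball, at most $4\delta^2d/\eta^2$ rows differ from those of $H'$ by more than $\eta$. Letting $\delta\downarrow0$ gives

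$$\limsup_{n\to\infty}E\{\phi(D;\eta,M)\}\leq\psi(2\eta)$$

for every $M$.

Finally, $\psi(\eta)\to0$ as $\eta\to0$. Otherwise there would be shrinking balls of probability bounded away from zero. Their centres would be bounded, and any limit point would be an atom. This proves (A12).

For every nonempty $R$,

$$\phi(R;\eta,M)\leq{\rm fdp}(R)+(d/k)\phi(D;\eta,M).$$

Given $\epsilon>0$, choose $C_0$ with $\limsup{\rm pr}(d>C_0k)\leq\epsilon$. Next choose $\eta$ so that the supremum in (A12) is at most $\epsilon^2/C_0$, and then take $M$ from Theorem 2. Markov's inequality gives

$$\limsup_{n\to\infty}{\rm pr}\{U>{\rm fdp}(R)+2\epsilon\}\leq3\epsilon.$$

As $\epsilon$ is arbitrary, $U$ is tight. The last assertion follows from the definition of $R^*$. □

*Proof of Corollary 1.* By Theorem 1, all the bounds hold simultaneously with probability at least $1-\gamma$. This gives control of the false discovery rate.

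We have $k^*\leq d/(1-\alpha')$. Fix $\epsilon>0$ so small that $\alpha'/(1-\epsilon)<\alpha-\gamma$. If $k^*\leq\epsilon d$, the shortfall is at most $\epsilon d$.

Otherwise, outside an event of limiting probability at most $\epsilon$, the ratio $k^*/\hat d$ lies in a fixed compact subinterval of $(0,\infty)$. A fixed finite set of rationals then contains a $u_i$ with

$$(1-\epsilon)k^*\leq u_i\hat d\leq k^*.$$

The corresponding segment has length between $(1-\epsilon)k^*$ and $k^*$, and false discovery proportion at most $\alpha'/(1-\epsilon)$. Theorem 3 applies to each of the finitely many candidates, so the probability that this segment fails its audit tends to zero. The shortfall is then at most $\epsilon d/(1-\alpha')$. □

*Proof of Theorem 4.* Let $H$ attain the maximum in $\phi(R;0,M)$, and let $\mathcal E=\{\bar U\geq\phi(R;0,M)\}$. Validity at $\mu+H$ gives ${\rm pr}_{\mu+H}(\mathcal E)\geq1-\gamma$.

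The Kullback–Leibler divergence of the distribution at $\mu+H$ from that at $\mu$ is

$$\tfrac12{\rm tr}(H^{\rm T}\Sigma^{-1}H\Sigma_X)\leq\|\Sigma_X\|M^2/2.$$

By the data processing inequality, it is at least $(1-\gamma)\log\{1/{\rm pr}_\mu(\mathcal E)\}-\log2$. This proves (6).

For (i), suppose that the variances are at most $K$ and that $\lambda=\|\Sigma_D\|\geq cd$. Let $v$ be a leading unit eigenvector of $\Sigma_D$, extended by zeros, and put $z=\lambda^{-1/2}\Sigma v$. Then

$$z^{\rm T}\Sigma^{-1}z=1,\qquad\sum_{j\in D}z_j^2=\lambda,\qquad z_j^2\leq K.$$

At least $cd/(2K)$ indices in $D$ therefore have $z_j^2\geq c/2$. Fix a unit vector $a\in\mathbb R^p$. Set $\mu_j=-z_ja$ at these indices and $\mu_j=a$ elsewhere in $D$. The shift $H=za^{\rm T}$ shows that $\phi(D;0,1)\geq c/(2K)$. Since ${\rm fdp}(D)=0$, inequality (6) excludes tightness.

For (ii), let $x$ be an atom of mass $c>0$. The shift $H=-1_rx^{\rm T}$ satisfies $\|\Sigma^{-1/2}H\|_{\rm F}\leq\|x\|$. Hence $\phi(D;0,\|x\|)\geq c/2$ with probability tending to one. Apply (6) conditionally on $\mu$. □

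*Proof of Theorem 5.* Fix $q\in(0,1)$. For $j\in D$, let $b_j$ be independent Bernoulli variables with mean $q$, and put $\delta_j=b_j/q-1$. Define a random shift by

$$H_j=\delta_j\mu_j\quad(j\in D),\qquad H_S=\Sigma_{SD}\Sigma_D^{-1}H_D.$$

At $\mu+H$, every $j\in D$ with $b_j=0$ is static. Let $\bar{\mathbb P}$ be the mixture of the distributions of the data over $H$, and let $\mathbb P$ be the distribution at $\mu$.

For an independent copy $H'$ of $H$, we have $H^{\rm T}\Sigma^{-1}H'=H_D^{\rm T}\Sigma_D^{-1}H_D'$. Given the predictors, the second moment of the likelihood ratio under $\mathbb P$ is therefore $E\{\exp(\delta^{\rm T}\Xi\delta')\}$, where

$$\Xi_{jl}=(\Sigma_D^{-1})_{jl}\,\mu_j^{\rm T}S_X\mu_l,\qquad S_X=\frac1n\sum_{i=1}^n\{X_i-E(X)\}\{X_i-E(X)\}^{\rm T}.$$

By assumption,

$$\|\Xi\|_{\rm F}\leq\|S_X\|\max_j\|\mu_j\|^2\|\Sigma_D^{-1}\|_{\rm F}=o_{\rm p}(1).$$

The $\delta_j$ are centred and bounded in absolute value by $1/q$. Apply Hoeffding's lemma first to $\delta$ and then to $\delta'$. With independent standard normal vectors $z$ and $z'$, and whenever $\|\Xi\|<q^2$, this gives

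$$E\{\exp(\delta^{\rm T}\Xi\delta')\}\leq E\{\exp(q^{-2}z^{\rm T}\Xi z')\}=\det(I_d-q^{-4}\Xi^2)^{-1/2}.$$

The right-hand side tends to one in probability. The conditional total variation distance thus tends to zero in probability, and by bounded convergence so does the distance between $\bar{\mathbb P}$ and $\mathbb P$.

Let $\hat R$ be the output of a valid procedure. Fix $\epsilon>0$, and set $f=|\hat R\cap D|/|\hat R|$ if $|\hat R|\geq\epsilon d$ and $f=0$ otherwise. Then

$$f\leq{\rm fdp}_{\mu+H}(\hat R)+\frac1{\epsilon d}\sum_{j\in D}b_j.$$

Hence the expectation of $f$ is at most $\alpha+q/\epsilon$ under $\bar{\mathbb P}$, and at most $\alpha+q/\epsilon+o(1)$ under $\mathbb P$.

On the event $|\hat R|\geq\epsilon d$, we have $f+{\rm fdp}_\mu(\hat R)=1$. Validity at $\mu$ now yields

$$\mathbb P(|\hat R|\geq\epsilon d)\leq2\alpha+q/\epsilon+o(1).$$

The power exceeds this probability by at most $\epsilon$. Take $q=\epsilon^2$, let $n\to\infty$, and then let $\epsilon\downarrow0$. □

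*Proof of Corollary 2.* For adjustment (2), we have $k=d$, $L\mu=0$, $V=\Sigma_{D\mid S}$ and $L\Sigma L^{\rm T}=\Sigma_D-\Sigma_{D\mid S}\preceq\Sigma_D$. If $g=o(d^{1/2})$, then

$$\|L\Sigma L^{\rm T}\|_{\rm F}=O(gd^{1/2})=o(d),\qquad\|\Sigma_D\|=o(d).$$

Assumption 2 and Condition W hold, and Theorem 3 gives (i). If $g/d^{1/2}\to\infty$, then $\|\Sigma_D^{-1}\|_{\rm F}=O(d^{1/2}/g)\to0$, and Theorem 5 gives (ii). □
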